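# The Convexity Gap of Gaussian Broadcast Channels with Heterogeneous Blocklength Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-user Gaussian broadcast channel with independent noises and unequal gains. The weaker user decodes after $n$ symbols and the stronger user after $pn$ symbols, $0<p\le1$. Each codeword obeys a sum power constraint, and the average system error probability is at most $\epsilon<1/2$. Time sharing is known to miss convex combinations of rate pairs at finite blocklength, and we ask whether any code attains them. We show that for large $n$ the region of achievable log message sizes is not convex, and we determine its gap to its convex hull. The boundary has a dent next to each single-user point, of width $\Theta(n^{2/3}(\ln n)^{1/3})$ and depth $\Theta(n^{1/3}(\ln n)^{2/3})$ nats. The constants are explicit and independent of $\epsilon$, both dents have the limit shape $2\sqrt u-3u+u^2$, and elsewhere the gap is of smaller order. The proof rests on inner and outer bounds that agree to within $O(n^{1/4}\ln n)$ nats, uniformly along the whole boundary.

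## I. Introduction

Low-latency systems serve users whose packets differ widely in size and deadline, and their limits are the subject of finite blocklength analysis [2]. A basic model is the Gaussian broadcast channel with heterogeneous blocklength constraints (HB-GBC), where the stronger user must decode before the transmission to the weaker user ends. Achievable regions for it were derived in [1], [3], and an outer bound in [1]. Achievable regions for equal blocklengths are given in [4].

Asymptotic capacity regions are convex because of time sharing. This argument is unavailable at a fixed blocklength [5]. Mross, Lin and Jorswieck [1, Theorem 3] showed that time sharing between two codes falls short of the segment joining their second-order rate pairs. That is a statement about one scheme. It leaves open whether another code reaches the segment, that is, whether the finite-blocklength capacity region itself is convex. We have not found this question in the literature.

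The closest result is due to Tan [6], who determined the second-order region for equal blocklengths at every point of the curved capacity boundary, including its endpoints and allowing correlated noises. All of these second-order regions are convex. However, they describe the log message sizes only to within $o(\sqrt n)$. Bounds on weighted sums cannot settle the question at any precision, because they only see the convex hull.

Our contributions are the following. They assume independent noises, unequal gains, $\epsilon<1/2$ and large $n$.

- We prove that the region is not convex, and we find the leading term of its gap to the convex hull at every boundary point (Theorem 2). This is new also for equal blocklengths.
- We deduce that a code maximizing a weighted sum of log message sizes avoids a whole range of short messages, whatever the weight (Corollary 2).
- As the main tool, we locate the boundary to within $O(n^{1/4}\ln n)$ nats, uniformly and for every fixed blocklength ratio (Theorem 1 and Corollary 1). For independent noises, this refines and extends the corresponding result of [6].

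Section II introduces the model. Section III gives the inner and outer bounds, and Section IV derives the convexity gap from them. Section V evaluates the constants, and Section VI concludes.

## II. Preliminaries and System Model

### A. Notation

Logarithms are natural and $[x]^+=\max\{x,0\}$. The standard normal distribution function is $\Phi=1-Q$. We write $\varphi_t$ for the density of $\mathcal N(0,tI)$ in the dimension of its argument, and $Z$ for a standard Gaussian vector. Let
$$\mathsf C(x)=\tfrac12\ln(1+x),\qquad \mathsf U(g)=g-\tfrac{g^2}{2},\qquad \mathsf V(x)=\mathsf U\Big(\frac{x}{1+x}\Big).$$
The positive constants $c,K$ may change from line to line. They, and all $O(\cdot)$ and $o(\cdot)$ terms, depend only on $h_1,h_2,P,p,\epsilon$ unless stated otherwise.

### B. System Model

User $k\in\{1,2\}$ has gain $h_k=1/N_k$ and observes
$$Y_{k,i}=X_i+\sqrt{N_k}\,Z_{k,i},\qquad i=1,\dots,n_k,$$
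where all $Z_{k,i}$ are independent standard Gaussians. This is the model of [1] with rescaled outputs. Throughout, we fix
$$\eta:=h_1/h_2\in(0,1),\qquad P>0,\qquad \epsilon\in(0,1/2),$$
and a rational $p\in(0,1]$. We put $\bar p=1-p$, $n_1=n$ and $n_2=pn$, where $n$ is sufficiently large and $pn$ is an integer. A codeword is split as $x=[x_{\rm I},x_{\rm II}]$ after $n_2$ symbols. For $p=1$, all terms referring to part II are omitted.

**Definition 1.** A pair $(M_1,M_2)$ is *achievable* if there are an encoder $\{1,\dots,M_1\}\times\{1,\dots,M_2\}\to\{x\in\mathbb R^n:\|x\|^2\le nP\}$ and two decoders such that, for independent uniform messages, the probability that at least one user errs is at most $\epsilon$.

Deleting the worst message of a user preserves achievability. We call $M_2$ *feasible* if $(1,M_2)$ is achievable, and write $M_1^*(M_2)$ for the largest $M_1$ achievable together with it.

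**Definition 2.** Let $H_n$ be the least concave majorant of the points $(\ln M_2,\ln M_1^*(M_2))$, with $M_2$ feasible. The *convexity gap* is
$$G_n(M_2)=H_n(\ln M_2)-\ln M_1^*(M_2).$$

Thus $G_n$ is the number of nats that user 1 would gain if every convex combination of achievable log message sizes were achievable.

### C. Standard Inequalities

We use the following facts. Here $h(\cdot)$ is differential entropy, and $J(Y)=\mathbb E\|\nabla\ln p_Y(Y)\|^2$ is Fisher information.

**(F1)** [12] Let $X\in\mathbb R^m$ be bounded and independent of $Z$, and let $Y_t=X+\sqrt tZ$. Then $\frac{d}{dt}h(Y_t)=J(Y_t)/2$ and $e^{2h(Y_t)/m}J(Y_t)\ge2\pi e\,m$. Moreover, $m/J(Y_t)-t$ is nonnegative and nondecreasing in $t$.

**(F2)** (Entropy power inequality [12].) If $V\in\mathbb R^m$ is independent of $Z$ and has finite variance and entropy, then $e^{2h(V+\sqrt tZ)/m}\ge e^{2h(V)/m}+2\pi et$.

**(F3)** (Poincaré [13, Theorem 3.20].) For continuously differentiable $f$, ${\rm Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$.

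**(F4)** (Gebelein [14].) Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $aI$, $0\le a\le1$. Then square-integrable real functions of $Z$ and of $Z'$ have correlation at most $a$.

**(F5)** A *form* of dimension $m$ and parameter $g\in[0,1]$ is a variable
$$\Xi=\langle w,Z\rangle-\tfrac g2(\|Z\|^2-m),\qquad \|w\|^2=mg(1-g).$$
By rotation, it is a sum of $m$ i.i.d. centered terms with variance $\mathsf U(g)\ge g/2$ and third absolute moment $O(g^{3/2})$. Let $\Xi$ be a form of dimension $n_2$, or a sum of independent forms of dimensions $n_2$ and $n-n_2$, with variance $\sigma^2\ge0$. The Berry–Esseen theorem [2, Theorem 44] gives, uniformly in $T$ and in the parameters,
$$\Pr[\Xi<-\sigma T]-K/\sqrt n\le Q(T)\le\Pr[\Xi\le-\sigma T]+K/\sqrt n .$$

## III. Uniform Inner and Outer Bounds

### A. First- and Second-Order Terms

Let $s$ be the power of user 2's signal, and let $P_{\rm I},P_{\rm II}$ be the total powers in the two parts. For $0\le s\le P_{\rm I}$, $P_{\rm II}\ge0$ and $pP_{\rm I}+\bar pP_{\rm II}\le P$, define
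$$\mathsf C_1=p\,\mathsf C\Big(\frac{P_{\rm I}-s}{s+N_1}\Big)+\bar p\,\mathsf C\Big(\frac{P_{\rm II}}{N_1}\Big),\qquad \mathsf C_2=p\,\mathsf C\Big(\frac s{N_2}\Big),$$
$$\mathsf V_1=p\,\mathsf U\Big(\frac{N_1}{s+N_1}-\frac{N_1}{P_{\rm I}+N_1}\Big)+\bar p\,\mathsf V\Big(\frac{P_{\rm II}}{N_1}\Big),\qquad \mathsf V_2=p\,\mathsf V\Big(\frac s{N_2}\Big).$$
For fixed $s$, water-filling shows that $\mathsf C_1$ is largest at $P_{\rm I}^*=\max\{P,s\}$ and $P_{\rm II}^*=(P-pP_{\rm I}^*)/\bar p$. With these powers we use $R=\mathsf C_2\in[0,\bar R]$ as the parameter, where $\bar R=p\,\mathsf C(h_2P/p)$. We write $F(R)=\mathsf C_1$ and $\sigma_k(R)=\sqrt{\mathsf V_k}$. Then $F(\bar R)=0$, and
$$\lambda(R):=-F'(R)=\begin{cases}(s+N_2)/(s+N_1),&s\le P,\\ (s+N_2)/(P^*_{\rm II}+N_1),&s>P.\end{cases}$$
So $\lambda\ge\eta$ is Lipschitz, and $F$ is strongly concave. The functions $\sigma_1^2$ and $\sigma_2^2$ are Lipschitz and at least $c\,d(R)$, where $d(R)=\min\{R,\bar R-R\}$.

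The error budget is divided between the users by a point of
$$\mathcal T=\{(T_1,T_2):\Phi(T_1)\Phi(T_2)\ge1-\epsilon\}.$$
On $\mathcal T$ we have $T_k\ge Q^{-1}(\epsilon)>0$. The second-order term will be the bounded function
$$B(R)=\inf_{T\in\mathcal T}\big[\sigma_1(R)T_1+\lambda(R)\sigma_2(R)T_2\big].$$

We call $R=0$ *end 2* and $R=\bar R$ *end 1*, after the user whose message is short there. Let $\kappa_k=|F''|$ at end $k$, and let $\bar\lambda=\lambda(\bar R)$. Define $\beta_k>0$ by $\lambda^2\sigma_2^2\sim\beta_2^2R$ at end 2 and by $\sigma_1^2\sim\beta_1^2(\bar R-R)$ at end 1. Differentiation gives the following values.

| | $\beta_k^2$ | $\kappa_k$ | $\bar\lambda$ |
|---|---|---|---|
| End 2 | $2\eta^2$ | $2\eta(1-\eta)/p$ | |
| End 1, $p<1$ | $2\bar\lambda$ | $2\bar\lambda(1/p+\bar\lambda/\bar p)$ | $\eta+h_1P/p$ |
| End 1, $p=1$ | $2\bar\lambda/(1+h_1P)$ | $2\bar\lambda(1-\bar\lambda)$ | $(\eta+h_1P)/(1+h_1P)$ |

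**Lemma 1.**

(a) For all sufficiently small $\theta\ge0$, if $\Phi(T_1)\Phi(T_2)\ge1-\epsilon-\theta$, then $\Phi(T_1+K\theta)\Phi(T_2+K\theta)\ge1-\epsilon+\theta$.

(b) Restricting $\mathcal T$ to $T_1,T_2\le2\sqrt{\ln n}$ raises $B$ by at most $K/n$. For $R\ne R'$,
$$|B(R)-B(R')|\le K\sqrt{\ln n}\;\frac{|R-R'|}{\sqrt{|R-R'|+d(R)}}+\frac Kn .$$

(c) At distance $d\to0$ from end $k$, $B$ exceeds its value at that end by $(\beta_k+o(1))\sqrt{d\ln(1/d)}$.

The proof is in Appendix A.

### B. The Bounds

Put $\Delta_n=n^{1/4}\ln n$.

**Theorem 1 (Uniform Inner and Outer Bounds).** Consider an HB-GBC with independent noises, $h_1<h_2$ and $\epsilon<1/2$, and let $n$ be sufficiently large.

(a) For every $R\in[0,\bar R]$ and $T\in\mathcal T$, every pair with
$$\ln M_1\le\big[nF(R)-\sqrt n\,\sigma_1(R)T_1-Kn^{1/4}\big]^+,\qquad \ln M_2\le\big[nR-\sqrt n\,\sigma_2(R)T_2-Kn^{1/4}\big]^+$$
is achievable.

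(b) For every achievable pair there are $R\in[0,\bar R]$ and $T\in\mathcal T$, with $T_1,T_2\le2\sqrt{\ln n}$, such that
$$\ln M_1\le nF(R)-\sqrt n\,\sigma_1(R)T_1+K\Delta_n,\qquad \ln M_2\le nR-\sqrt n\,\sigma_2(R)T_2+K\Delta_n .$$

Parts (a) and (b) are proved in Appendices B and C. The main steps are as follows.

- The inner bound combines the composite shell codes of [1] with spherical superposition [10]. The first part of user 1's codeword depends only on a random label of the message, and user 2 decodes only this label. Hence no early decoding condition on $n_2$, as in [1], [3], is needed.
- For the outer bound, we fix one message of user 1 and add noise to the remaining codewords. The growth of their entropy power measures how far they are from a Gaussian cloud.
- This deficit lowers the mean information densities linearly. Up to logarithms, it also bounds their mean squared distance from forms. The linear loss therefore absorbs the approximation error.
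- User 2's auxiliary output density comes from the dual form of the entropy power inequality.

The Poincaré inequality was applied to this channel by Fong and Tan [7]. Normal approximation with variance-controlled remainders is also the plan of [6], which constructs an auxiliary observation and uses the strong functional representation lemma. We need neither device. Dual forms of entropy inequalities are used for converses in [8], and our score projection argument follows Johnson and Barron [9].

**Corollary 1.** Under the same assumptions, every feasible $M_2$ has $R:=\frac1n\ln M_2\le\bar R$, and the largest one has $R\ge\bar R-K/\sqrt n$. Uniformly over feasible $M_2$,
$$\ln M_1^*(M_2)=nF(R)-\sqrt n\,B(R)+O(\Delta_n).$$

The proof is in Appendix D.

## IV. Non-Convexity of the Capacity Region

### A. The Convexity Gap

Near an end, a short message of $b$ nats costs the other user a term linear in $b$ and two further terms. One, of order $b^2/n$, is due to the curvature of $F$. The other, of order $\sqrt{b\ln(n/b)}$, is due to dispersion and is concave in $b$. The two balance at the width $W_k$, with size $D_k$:
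$$W_k=\Big(\frac{\beta_k^2\,n^2\ln n}{3\kappa_k^2}\Big)^{1/3},\qquad D_k=\frac{\kappa_kW_k^2}{2n}=\Big(\frac{\beta_k^4\,n\ln^2n}{72\,\kappa_k}\Big)^{1/3}.$$
In particular,
$$W_2=\Big(\frac{n_2^2\ln n}{6(1-\eta)^2}\Big)^{1/3},\qquad D_2=\eta\Big(\frac{n_2\ln^2n}{36(1-\eta)}\Big)^{1/3}.$$
Let $\psi(u)=2\sqrt u-3u+u^2$ for $0\le u\le1$, and $\psi(u)=0$ for $u>1$. On $[0,1]$ we have $\psi(u)=\sqrt u(1-\sqrt u)^2(2+\sqrt u)$, which is positive on $(0,1)$.

**Theorem 2 (Convexity Gap).** Consider an HB-GBC with independent noises, $h_1<h_2$, $\epsilon<1/2$ and fixed $p\in(0,1]$. As $n\to\infty$, uniformly over feasible $M_2$,
$$G_n(M_2)=D_2\,\psi\Big(\frac{\ln M_2}{W_2}\Big)+D_1\,\psi\Big(\frac{n\bar R-\ln M_2}{W_1}\Big)+o\big((n\ln^2n)^{1/3}\big).$$
In particular, the region is not convex for large $n$, and
$$\max_{M_2}G_n(M_2)=\Big(\frac{6\sqrt3-9}{4}+o(1)\Big)\max\{D_1,D_2\}.$$

*Proof.* Put $\rho=(\ln n/n)^{1/3}$, $D=n\rho^2=(n\ln^2n)^{1/3}$ and $\phi_n=nF-\sqrt nB$. For $R^-<R<R^+$, let
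$$\Gamma=\theta\phi_n(R^-)+(1-\theta)\phi_n(R^+)-\phi_n(R),\qquad\theta=\frac{R^+-R}{R^+-R^-}.$$
Since $\Delta_n=o(D)$, Corollary 1 shows that $G_n(M_2)$ is, up to $o(D)$, the largest of $0$ and the values $\Gamma$ over feasible rates $R^\pm$.

*1) Expansion at an end.* Write the distance from end $k$ as $uW_k/n$. Note that $W_k/n=\Theta(\rho)$, $\ln(1/\rho)\sim\frac13\ln n$ and $\beta_k\sqrt{W_k\ln n/3}=2D_k$. Taylor's theorem and Lemma 1(c) give, uniformly for bounded $u$,
$$\phi_n=(\text{affine function of }u)-D_k(2\sqrt u+u^2)+o(D).\tag{1}$$

*2) Lower bound.* Let $u\le1$. As $R^\pm$, take the feasible rate nearest to the end and the first feasible rate with coordinate at least $1$. By Corollary 1 their coordinates are $o(1)$ and $1+o(1)$. The chord of $-(2\sqrt u+u^2)$ between them is $-3u+o(1)$, so $G_n\ge D_k\psi(u)-o(D)$. Outside the two dents, $G_n\ge0$ suffices.

*3) Localization.* Write
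$$\min\{R-R^-,R^+-R\}=a\rho,\qquad R^+-R^-=\ell\rho,\qquad d(R)=y\rho,$$
so that $a\le\ell$ and $a\le y$. By strong concavity, $nF$ contributes at most $-cDa\ell$ to $\Gamma$.

The function $t\mapsto t/\sqrt{t+d(R)}$ is concave, increasing and zero at $0$. Also $\theta(R-R^-)=(1-\theta)(R^+-R)\le a\rho$. By Lemma 1(b), $-\sqrt nB$ therefore contributes at most $K\sqrt{n\ln n}\;a\rho/\sqrt{y\rho}+K$. Since $\sqrt{n\rho\ln n}=D$,
$$\Gamma\le D\big(Ka/\sqrt y-ca\ell\big)+K .$$
Fix $\xi>0$ and suppose $\Gamma\ge\xi D$. For large $n$ this forces $\ell\sqrt y\le K$ and $a/\sqrt y\ge c\xi$. With $a\le y$ we get $\sqrt y\ge c\xi$, hence $\ell\le K/\xi$. With $a\le\ell$ we get $y\le K/\xi$. So $[R^-,R^+]$ lies within $K\rho/\xi$ of one end, where (1) applies.

*4) Upper bound.* The function $\psi(u)-2\sqrt u-u^2$ equals $-3u$ on $[0,1]$. It is continuously differentiable at $1$ and concave on $[1,\infty)$. It is thus a concave majorant of $-(2\sqrt u+u^2)$, and (1) gives $\Gamma\le D_k\psi(u)+o(D)$. As $\xi$ is arbitrary, the expansion follows.

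Finally, $\psi$ is largest at $\sqrt u=(\sqrt3-1)/2$, where it equals $(6\sqrt3-9)/4$. ∎

### B. The Shortest Message Worth Sending

**Corollary 2.** Under the assumptions of Theorem 2, let $(M_1,M_2)$ maximize $\ln M_1+\mu_n\ln M_2$ over achievable pairs, for arbitrary weights $\mu_n\ge0$. Then neither $(\ln M_2)/W_2$ nor $(\ln M_1)/(\bar\lambda W_1)$ has a limit point in $(0,1)$. For either ratio, every $u\ge1$ is the limit for suitable weights and maximizers.

*Proof.* A maximizer has $G_n=0$, while $\psi>0$ on $(0,1)$. By Corollary 1, $\ln M_1=\bar\lambda(n\bar R-\ln M_2)+o(W_1)$ whenever either side is $O(W_1)$. Theorem 2 now gives the first claim.

On any fixed interval of coordinates in $(1,\infty)$, Theorem 2 and (1) show that $H_n$ is not affine for large $n$. So it has a vertex there. Every vertex is a maximizer for some $\mu_n\ge0$, and shrinking the interval gives the second claim. ∎

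As the stronger user's weight grows, its optimal message therefore jumps from $o(W_2)$ nats to about $W_2$ nats. To leading order, this threshold depends on neither the power nor the error probability.

## V. Numerical Results

The table evaluates the constants for $h_1=1$ and $P=10$, with gains $h_2$ taken from [1]. The depths $\frac{6\sqrt3-9}{4}D_k$ are in units of $(n\ln^2n)^{1/3}$ nats. The thresholds of Corollary 2 are in units of $(n^2\ln n)^{1/3}$ nats.

| $h_2$ | $p$ | Depth, end 2 | Depth, end 1 | $W_2$ | $\bar\lambda W_1$ |
|---|---|---|---|---|---|
| 1.5 | 0.9 | 0.098 | 0.049 | 1.07 | 0.118 |
| 1.5 | 1 | 0.101 | 0.068 | 1.14 | 2.49 |
| 10 | 0.9 | 0.011 | 0.049 | 0.55 | 0.118 |
| 10 | 1 | 0.011 | 0.048 | 0.59 | 1.24 |

Either dent can be the deeper one. The weaker user's threshold is much smaller for $p=0.9$ than for $p=1$, because its short message can then be sent alone in part II. These are limiting constants. The lower-order terms depend on $\epsilon$, and we make no claim about accuracy at a particular blocklength.

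## VI. Conclusion

For independent noises, unequal gains and $\epsilon<1/2$, the capacity region of the HB-GBC is not convex at any sufficiently large blocklength. To leading order, the gap consists of two explicit dents of depth $\Theta((n\ln^2n)^{1/3})$. Correlated noises and equal gains are not covered. Since $D_2$ diverges as $h_1/h_2\to1$, equal gains may lead to a different order.

## Appendix

### A. Proof of Lemma 1

(a) Increase $T_1$ and $T_2$ at unit speed. The product $\Phi(T_1)\Phi(T_2)$ lies between $\Phi(\min_kT_k)^2$ and $\Phi(\min_kT_k)$. While it is near $1-\epsilon$, the value $\min_kT_k$ therefore stays in a fixed compact set, and the product grows at rate at least $c$.

(b) Capping both $T_k$ at $\sqrt{2\ln n}$ lowers the product by at most $2/n$. By (a), adding $K/n$ restores it. Each coefficient $f\in\{\sigma_1,\lambda\sigma_2\}$ has a Lipschitz square and satisfies $f^2\ge c\,d(R)$. Hence
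$$|f(R)-f(R')|\le K\min\Big\{\sqrt{|R-R'|},\ |R-R'|/\sqrt{d(R)}\Big\},$$
which gives the bound.

(c) Let $T$ belong to the user with the short message, and $T'$ to the other user. The coefficient of $T$ is $(\beta_k+o(1))\sqrt d$. That of $T'$ is $f_0+O(d)$ with $f_0>0$, and $B=f_0Q^{-1}(\epsilon)$ at the end itself.

The constraint implies $T'\ge Q^{-1}(\epsilon)+cQ(T)$. For large $T$, it is met by $T'=Q^{-1}(\epsilon)+KQ(T)$. The choice $T=\sqrt{\ln(1/d)}$ has $Q(T)\le\sqrt d$ and gives the upper bound.

For the lower bound, fix $\xi\in(0,1)$. If $T\ge(1-\xi)\sqrt{\ln(1/d)}$, the term in $T$ gives the claim up to the factor $1-\xi$. Otherwise $Q(T)\ge d^{(1-\xi)^2/2+o(1)}$, which is of larger order than $\sqrt{d\ln(1/d)}$.

### B. Proof of Theorem 1(a)

*1) A density bound.* We need a version of the shell bound of [11] that is uniform at small powers. Let $V$ be uniform on the sphere of squared radius $(m+j)a$ in $\mathbb R^m$, where $j\in\{0,1\}$ and $a/t$ is bounded. Then
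$$\mathbb E\,\varphi_t(y-V)\le K\sqrt m\,\varphi_{a+t}(y)\quad\text{for all }y.\tag{2}$$
Indeed, for a uniform unit vector $\Theta$,
$$\mathbb E\varphi_t(y-r\Theta)=\varphi_t(y)\,e^{-r^2/2t}\,\mathbb E\cosh(r\langle y,\Theta\rangle/t),$$
and the last factor is nondecreasing in $r\ge0$. Averaging over $r^2=a\chi^2_m$ gives $\varphi_{a+t}(y)$. Keeping only the event $\chi_m^2\in[m+j,m+j+1]$, of probability at least $c/\sqrt m$, yields (2).

*2) Codebook.* Take the powers $s$, $P_{\rm I}=P^*_{\rm I}$ and $P_{\rm II}=P^*_{\rm II}$ belonging to $R$. Let $I_k=n_2\mathsf C\big((P_{\rm I}-s)/(s+N_k)\big)$. Each of $I_1$ and $I_2-I_1$ is of exact order $n(P_{\rm I}-s)$. Set $M_0=\lceil e^{(I_1+I_2)/2}\rceil$ if $I_1\ge n^{1/4}$, and $M_0=1$ otherwise. Make the following draws independently and uniformly.

- For each label $j\le M_0$, draw a unit vector in $\mathbb R^{n_2}$, and scale it to a center $u(j)$ with $\|u(j)\|^2=n_2(P_{\rm I}-s)$.
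- For each $(j,m_2)$, draw $v(j,m_2)$ orthogonal to that unit vector, with $\|v(j,m_2)\|^2=n_2s$.
- For each $m_1$, draw a label $j(m_1)$ and a tail $x_{\rm II}(m_1)$ of energy $(n-n_2)P_{\rm II}$.

The codeword $[u(j(m_1))+v(j(m_1),m_2),\,x_{\rm II}(m_1)]$ has energy exactly $nP$.

*3) Decoding.* Define the metrics
$$\alpha_k=\ln\frac{\varphi_{s+N_k}(Y_{k,\rm I}-u)}{\varphi_{P_{\rm I}+N_k}(Y_{k,\rm I})},\qquad \alpha_{\rm II}=\ln\frac{\varphi_{N_1}(Y_{1,\rm II}-x_{\rm II})}{\varphi_{P_{\rm II}+N_1}(Y_{1,\rm II})},\qquad \gamma=\ln\frac{\varphi_{N_2}(Y_2-u-v)}{\varphi_{s+N_2}(Y_2-u)} .$$
User 1 looks for the unique $m_1$ with $\alpha_1+\alpha_{\rm II}\ge\ln M_1+3n^{1/4}$. If $M_0>1$, user 2 first looks for the unique label with $\alpha_2\ge\ln M_0+2\ln n$. It then looks for the unique $m_2$ with $\gamma\ge\ln M_2+2\ln n$. A user with a single message simply outputs it.

*4) Error analysis.* Condition on the transmitted codeword $x$. Expanding the squares, and using $\langle x_{\rm I},v\rangle=\|v\|^2=n_2s$, shows that each true metric is its mean plus a form. The parameter for $\alpha_k$ is $\frac{N_k}{s+N_k}-\frac{N_k}{P_{\rm I}+N_k}$, so $\alpha_k$ has mean $I_k$ and variance $O(I_1)$. The sum $\alpha_1+\alpha_{\rm II}$ has mean $nF(R)$ and variance $n\sigma_1^2$. The metric $\gamma$ has mean $nR$ and variance $n\sigma_2^2$.

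By Chebyshev's inequality, outside an event of probability $O(n^{-1/4})$,
$$\alpha_1\le\ln M_0+2n^{1/4},\qquad\text{and}\qquad \alpha_2\ge\ln M_0+2\ln n\ \text{ if }M_0>1.$$

By (2), an independently drawn competitor satisfies $\mathbb Ee^{\rm metric}\le K\sqrt n$ for each metric, given the outputs. For $\gamma$, apply (2) in the hyperplane, and use $\varphi_{N_2}\le K\varphi_{s+N_2}$ in the remaining coordinate. By Markov's inequality, a wrong label or a wrong $m_2$ passes its test with probability $O(1/n)$.

A wrong $m_1$ shares the true label with probability $1/M_0$, and otherwise has an independent center. On the event above, its exponentiated metric has conditional mean at most
$$K\sqrt n\,\big(K\sqrt n+e^{\alpha_1}/M_0\big)\le Kne^{2n^{1/4}} .$$
So some wrong $m_1$ passes with probability at most $Kne^{-n^{1/4}}$.

It remains to consider the tests of the true $\alpha_1+\alpha_{\rm II}$ and $\gamma$, which are independent given the codebook. Replace $T_k$ by $T_k'=T_k+Kn^{-1/4}$, which the backoff in the theorem permits. By (F5), both users succeed with probability at least $\Phi(T_1')\Phi(T_2')-O(n^{-1/4})$. For a large enough constant in $T_k'$, Lemma 1(a) makes this at least $1-\epsilon$. Hence some codebook has error probability at most $\epsilon$.

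### C. Proof of Theorem 1(b)

*1) Selecting a cloud.* Let $e_1,e_2$ be the users' error probabilities given a message pair. Since the noises are independent, $(1-e_1)(1-e_2)$ has average at least $1-\epsilon$. So it is at least $1-\epsilon-1/n$ for a fraction at least $1/n$ of the pairs.

Sort these pairs by the integer parts of $ne_1$, $ne_2$, $\|x_{\rm I}\|^2$ and $\|x_{\rm II}\|^2$. The largest class has at least $n^{-6}M_1M_2$ pairs. Over this class, let
$$\epsilon_k=\max e_k,\qquad n_2P_{\rm I}=\max\|x_{\rm I}\|^2,\qquad (n-n_2)P_{\rm II}=\min\|x_{\rm II}\|^2 .$$
Then $(1-\epsilon_1)(1-\epsilon_2)\ge1-\epsilon-3/n$ and $pP_{\rm I}+\bar pP_{\rm II}\le P$. All energies in the class are within $1$ of these nominal values.

Let $q_1(y)=\varphi_{P_{\rm I}+N_1}(y_{\rm I})\,\varphi_{P_{\rm II}+N_1}(y_{\rm II})$. At least $n^{-6}M_1/2$ messages $m_1$ occur in at least $n^{-6}M_2/2$ pairs of the class. Their decoding regions are disjoint, so one of these regions, $\mathcal D$, has $q_1(\mathcal D)\le2n^6/M_1$. Fix its message $m_1$, and let $\mathcal M$ be the set of $m_2$ paired with it in the class.

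*2) Regularization.* Let $[X,X_{\rm II}]$ be the codeword of a uniform element of $\mathcal M$, so that $X\in\mathbb R^{n_2}$. Let $Y_t=X+\sqrt tZ$ have density $e^{-f_t}$, and define
$$\bar f_t(x)=\mathbb Ef_t(x+\sqrt tZ),\qquad w_t(x)=\mathbb E\big[Zf_t(x+\sqrt tZ)\big],\qquad \omega(x)=\frac{\sqrt{N_1}\,x}{P_{\rm I}+N_1}-w_{N_1}(x).$$
Put $L=\lceil\ln n\rceil$ and $t_i=N_2+i(N_1-N_2)/(2L)$ for $0\le i\le L$. Consider the $O(\ln n)$ numbers
$$\bar f_t(x),\quad\|w_t(x)\|,\quad\|\omega(x)\|,\qquad t\in\{t_0,\dots,t_L,N_1\}.\tag{3}$$
They are $O(n)$, because $|f_t(y)|\le K(n+\|y\|^2)$. Sort $\mathcal M$ by their integer parts and keep the largest class. It is a fraction at least $e^{-\ell}$ of $\mathcal M$, with $\ell=O(\ln^2n)$.

Let $\tilde f_t$ be computed from this class. The difference $\xi=f_t-\tilde f_t$ is at most $\ell$, and $\mathbb Ee^{-\xi}=1$ under the new output law. Hence $\mathbb E\xi^2\le\ell^2+2$. By Bessel's inequality, recomputing the numbers (3) changes each of them by $O(\ln^2n)$ in $L^2$.

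From now on, all symbols refer to the new class. Thus $\ln|\mathcal M|\ge\ln M_2-O(\ln^2n)$, and each quantity in (3), evaluated at $X$, has variance $O(\ln^4n)$.

*3) The deficit.* Define $A(t)$ and $S(t)$ by
$$h(Y_t)=\frac{n_2}2\ln\big(2\pi e(A(t)+t)\big),\qquad J(Y_t)=\frac{n_2}{S(t)+t}.$$
By (F1) and the maximum entropy bound, $0\le S\le A\le P_{\rm I}$, the function $S$ is nondecreasing, and $A'=(A-S)/(S+t)\ge0$.

The numbers $\delta_i=n_2(A(N_1)-A(t_i))$ are nonincreasing and lie in $[0,nP]$. So some $i\ge1$ satisfies
$$1+\delta_{i-1}\le(1+nP)^{1/L}(1+\delta_i)\le K(1+\delta_i).$$
Put $\tau=t_i$ and $\delta=\delta_i$. By the mean value theorem, some $t\in(t_{i-1},t_i)$ has $n_2(A(t)-S(t))\le KL\delta_{i-1}$. Monotonicity then gives
$$\Lambda:=n_2\big(A(N_1)-S(\tau)\big)\le\delta_{i-1}+KL\delta_{i-1}\le K(1+\delta)\ln n.\tag{4}$$
Let $s=\frac12(A(\tau)+A(N_1))$ and $s_0=S(\tau)$. The numbers $s$, $s_0$ and $S(N_1)$ differ by at most $\Lambda/n_2$. Below, $\mathsf C_k$ and $\mathsf V_k$ are evaluated at $(s,P_{\rm I},P_{\rm II})$. We write $\simeq$ for equality up to a random variable with second moment $O(\Lambda+\ln^4n)$.

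*4) Quadratic approximation.* Couple $Y_{N_1}=Y_\tau+W$, with $W\sim\mathcal N(0,(N_1-\tau)I)$ independent of everything else. Put
$$H_t=Y_t-(s_0+t)\nabla f_t(Y_t),\qquad \Theta=W+(s_0+\tau)\nabla f_\tau(Y_\tau).$$
Differentiating the convolution shows that $\nabla f_\tau(Y_\tau)$ and $W/(N_1-\tau)$ both have conditional mean $\nabla f_{N_1}(Y_{N_1})$ given $Y_{N_1}$. Hence $H_{N_1}-H_\tau=\Theta-\mathbb E[\Theta\mid Y_{N_1}]$, and
$$\mathbb E\|H_{N_1}-H_\tau\|^2=n_2(s_0+N_1)-\frac{n_2(s_0+N_1)^2}{S(N_1)+N_1}\le\Lambda .$$
Given $X$, the two outputs are jointly Gaussian with correlation $\sqrt{\tau/N_1}\le\sqrt{(1+\eta)/2}<1$. Applying (F4) to each coordinate of $H_\tau$ and $H_{N_1}$ gives
$$\mathbb E\big\|H_t-\mathbb E[H_t\mid X]\big\|^2\le K\Lambda,\qquad t\in\{\tau,N_1\}.\tag{5}$$

For these two values of $t$, define
$$\varrho_t(x,z)=f_t(x+\sqrt tz)-\bar f_t(x)-\langle w_t(x),z\rangle-\frac{t\,(\|z\|^2-n_2)}{2(s_0+t)} .$$
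It has conditional mean zero given $X$. Gaussian integration by parts gives $w_t(x)=\sqrt t\,\mathbb E\nabla f_t(x+\sqrt tZ)$, so
$$\nabla_z\varrho_t=-\frac{\sqrt t}{s_0+t}\big(H_t-\mathbb E[H_t\mid X]\big).$$
By (5) and (F3), $\mathbb E\varrho_t^2\le\mathbb E\|\nabla_z\varrho_t\|^2\le K\Lambda$.

Let $b_t=t/(s+t)$. Replacing $s_0$ by $s$ in the quadratic term changes it by a variable of variance $O(\Lambda^2/n)=O(\Lambda)$. Together with Step 2, this gives
$$f_t(Y_t)\simeq h(Y_t)+\langle w_t(X),Z\rangle+\tfrac{b_t}2(\|Z\|^2-n_2).\tag{6}$$

Next we compute the norms. Integration by parts gives $\mathbb E\langle Y_t,\nabla f_t(Y_t)\rangle=n_2$ and
$$\mathbb E\langle Z,\sqrt t\,\nabla f_t(Y_t)\rangle=tJ(Y_t)=n_2b_t+O(\Lambda).$$
Therefore
$$\mathbb E\|w_t(X)\|^2=\mathbb E\Big\|\sqrt t\,\nabla f_t(Y_t)-\frac{tZ}{s_0+t}\Big\|^2-\mathbb E\|\nabla_z\varrho_t\|^2=n_2b_t(1-b_t)+O(\Lambda),$$
$$\mathbb E\langle X,w_t(X)\rangle=\sqrt t\,\big(n_2-tJ(Y_t)\big)=\sqrt t\,n_2(1-b_t)+O(\Lambda).$$
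With $a=N_1/(P_{\rm I}+N_1)$, $b=b_{N_1}$ and $g=b-a\in[0,1]$, it follows that
$$\mathbb E\|\omega(X)\|^2=n_2\big[a(1-a)-2a(1-b)+b(1-b)\big]+O(\Lambda+1)=n_2g(1-g)+O(\Lambda+1).$$
Any random variable $V\ge0$ and constant $v\ge0$ satisfy $\mathbb E(V-v)^2\le2\,{\rm Var}V+|\mathbb EV^2-v^2|$. By Step 2,
$$\|w_\tau(X)\|\simeq\sqrt{n_2b_\tau(1-b_\tau)},\qquad\|\omega(X)\|\simeq\sqrt{n_2g(1-g)}.\tag{7}$$
So inside an inner product with $Z$, we may rescale these vectors to exactly these norms without affecting $\simeq$. A zero vector is given an arbitrary direction.

*5) User 1.* Let $Y=[Y_{\rm I},Y_{\rm II}]$ be user 1's output, and put
$$\imath_1=-f_{N_1}(Y_{\rm I})+\ln\varphi_{N_1}(Y_{\rm II}-X_{\rm II})-\ln q_1(Y),\qquad \ell_1=\ln M_1-7\ln n .$$
On $\{\imath_1\le\ell_1\}$, the joint density of $(m_2,Y)$ is at most $\Pr[m_2\mid y_{\rm I}]\,e^{\ell_1}q_1(y)$. Summing over $m_2$ and integrating over $\mathcal D$ gives at most $2/n$. Hence
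$$\Pr[\imath_1\le\ell_1]\le\epsilon_1+2/n.\tag{8}$$
The mean of $\imath_1$ is $n\mathsf C_1+O(1)$ with $A(N_1)$ in place of $s$. Since $A(N_1)-s=\delta/(2n_2)$,
$$\mathbb E\imath_1\le n\mathsf C_1-c\delta+O(1).\tag{9}$$
By (6), part I contributes $\langle\omega(X),Z\rangle-\frac g2(\|Z\|^2-n_2)$ to $\imath_1-\mathbb E\imath_1$, up to $\simeq$. By (7), this may be replaced by a form with parameter $g$. Expanding the squares in part II gives, up to $\simeq$, an independent form with parameter $P_{\rm II}/(P_{\rm II}+N_1)$. Thus $\imath_1\simeq\mathbb E\imath_1+\Xi_1$, where, given the message, $\Xi_1$ is as in (F5) with variance $n\mathsf V_1$.

*6) User 2.* Let $W'\sim\mathcal N(0,(\tau-N_2)I)$ be independent of everything else. Define
$$\Psi(y)=\mathbb Ef_\tau(y+W'),\qquad\mu=\frac{s+\tau}{s+N_2}>1,\qquad q_2=e^{-\mu\Psi}/\mathcal Z .$$
The function $\Psi$ grows quadratically, so $q_2$ is a density with finite entropy and moments for a finite normalizer $\mathcal Z$. Let $V\sim q_2$ and write $h(V)=\frac{n_2}2\ln(2\pi ev)$. Cross entropy is at least entropy, so (F2) gives
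$$\ln\mathcal Z=h(V)-\mu\,\mathbb Ef_\tau(V+W')\le\frac{n_2}2\Big[\ln(2\pi ev)-\mu\ln\big(2\pi e(v+\tau-N_2)\big)\Big].$$
The right side is largest at $v=s+N_2$.

Let $Y'=X+\sqrt{N_2}Z'$ be user 2's output, and put
$$\imath_2=\ln\frac{\varphi_{N_2}(Y'-X)}{q_2(Y')},\qquad\ell_2=\ln|\mathcal M|-\ln n .$$
User 2's decoding regions are disjoint, so correct decoding together with $\imath_2\le\ell_2$ has probability at most $e^{\ell_2}/|\mathcal M|$. Hence
$$\Pr[\imath_2\le\ell_2]\le\epsilon_2+1/n.\tag{10}$$
Since $\mathbb E\Psi(Y')=h(Y_\tau)$, the bound on $\mathcal Z$ gives
$$\mathbb E\imath_2\le n\mathsf C_2-\frac{\mu n_2}2\ln\frac{s+\tau}{A(\tau)+\tau}\le n\mathsf C_2-c\delta.\tag{11}$$

Now write $Y_\tau=Y'+W'$, and take the conditional expectation of (6) given $(X,Z')$. This does not increase the second moment of the remainder. It turns $Z$ into $\sqrt{N_2/\tau}\,Z'$, and $\|Z\|^2-n_2$ into $(N_2/\tau)(\|Z'\|^2-n_2)$. With $g_2=s/(s+N_2)$, we obtain
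$$\imath_2\simeq\mathbb E\imath_2+\mu\sqrt{N_2/\tau}\,\langle w_\tau(X),Z'\rangle-\tfrac{g_2}2(\|Z'\|^2-n_2).$$
Here $\mu^2(N_2/\tau)\,b_\tau(1-b_\tau)=g_2(1-g_2)$. So by (7), $\imath_2\simeq\mathbb E\imath_2+\Xi_2$, where $\Xi_2$ is, given the message, a form of variance $n\mathsf V_2$.

*7) Absorbing the remainders.* Let $r=c\delta+n^{1/4}$, with $c$ valid in both (9) and (11). By (4), both remainders have second moment at most $Kr\ln n$. Each therefore exceeds $r$ with probability at most $\theta_n=Kn^{-1/4}\ln n$.

Put $T_k=Q^{-1}(\epsilon_k+2\theta_n)$, which lies in $(0,\sqrt{\ln n}\,]$. Suppose that $\ell_k\ge\mathbb E\imath_k+r-\sqrt{n\mathsf V_k}\,T_k$. Then (F5) gives $\Pr[\imath_k\le\ell_k]\ge\epsilon_k+\theta_n-K/\sqrt n$, contradicting (8) or (10). So the reverse inequality holds, and the terms $c\delta$ cancel:
$$\ln M_k\le n\mathsf C_k-\sqrt{n\mathsf V_k}\,T_k+O(n^{1/4}),\qquad k=1,2 .$$
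Also $\Phi(T_1)\Phi(T_2)\ge1-\epsilon-5\theta_n$. By Lemma 1(a), adding $K\theta_n$ to both $T_k$ moves $T$ into $\mathcal T$. This costs $O(\sqrt n\,\theta_n)=O(\Delta_n)$.

*8) The power split.* Let $R=\mathsf C_2$ and $\chi=F(R)-\mathsf C_1\ge0$. We claim that
$$\big|\sqrt{\mathsf V_1}-\sigma_1(R)\big|\le K\sqrt\chi.\tag{12}$$
Let $\zeta$ be the distance from $(P_{\rm I},P_{\rm II})$ to $(P^*_{\rm I},P^*_{\rm II})$, so that $|\mathsf V_1-\sigma_1^2|\le K\zeta$. There are three cases.

- If $p=1$, then $\chi\ge c\zeta$, and (12) follows.
- If $p<1$ and $s\le(P+P/p)/2$, then $P^*_{\rm II}\ge P/2$ and so $\sigma_1\ge c$. Strong concavity of $\mathsf C_1$ in the two powers gives $\chi\ge c\zeta^2$, and (12) follows.
- Otherwise $P^*_{\rm I}=s\ge P$ and $P^*_{\rm II}\le P/2$. The tangent plane at the optimum gives
$$\chi\ge\frac{P-pP_{\rm I}-\bar pP_{\rm II}}{2(P^*_{\rm II}+N_1)}+\frac{p(P_{\rm I}-s)}2\Big(\frac1{P^*_{\rm II}+N_1}-\frac1{s+N_1}\Big)\ge c\zeta,$$
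and (12) follows again.

By (12), replacing $(\mathsf C_1,\sqrt{\mathsf V_1})$ by $(F(R),\sigma_1(R))$ costs at most $K\sqrt{n\chi\ln n}-n\chi\le K\ln n$. This completes the proof.

### D. Proof of Corollary 1

Let $R=\frac1n\ln M_2$, and let $R',T$ be given by Theorem 1(b) for the pair $(M_1^*(M_2),M_2)$. Either $R'\le\bar R/2$ or $\sigma_2(R')\ge c$. In both cases $R\le\bar R$ for large $n$. Theorem 1(a), applied at $\bar R$, gives the claim about the largest feasible $M_2$.

*Upper bound.* If $R'-R>\sup B/(\eta\sqrt n)$, then $\lambda\ge\eta$ gives $nF(R')\le nF(R)-\sqrt nB(R)$, and we are done. Otherwise $|R'-R|=O(n^{-1/2})$, since $R'\ge R-K\Delta_n/n$. Then $\sqrt n\,\sigma_k(R')T_k=\sqrt n\,\sigma_k(R)T_k+O(\Delta_n)$. Add $\lambda(R)$ times the second inequality of Theorem 1(b) to the first, and use $F(R')+\lambda(R)(R'-R)\le F(R)$. This gives the upper bound.

*Lower bound.* By Lemma 1(b), choose $T\in\mathcal T$ with $T_k\le2\sqrt{\ln n}$ that attains $B(R)$ to within $O(1/n)$. Put
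$$R'=R+\sigma_2(R)T_2/\sqrt n+\Delta_n/n,$$
so that $R'-R=O(\sqrt{\ln n/n})$.

Suppose $R'\le\bar R$. Then $\sqrt n\,|\sigma_k(R')-\sigma_k(R)|\,T_k=O(n^{1/4}\ln^{3/4}n)=o(\Delta_n)$, so Theorem 1(a) at $R'$ admits $M_2$. Since $nF(R')=nF(R)-n\lambda(R)(R'-R)+O(\ln n)$, it also admits an $M_1$ with $\ln M_1\ge nF(R)-\sqrt nB(R)-O(\Delta_n)$.

If $R'>\bar R$, then $F(\bar R)=0$ gives $nF(R)\le n\lambda(R)(R'-R)+O(\ln n)\le\sqrt nB(R)+O(\Delta_n)$, and $M_1=1$ suffices.
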